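\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Minimax Estimation of the Betti--$0$ Function of a Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $n$ points are sampled from an unknown density on a closed $d$-manifold. Bubenik and Kim described the degree zero persistent homology of the density by its Betti--$0$ function, and estimated this function within a parametric family. We find the minimax rate for estimating it in the barcode metric when the density is only known to be positive, H\"older smooth of order $s>1$, and nondegenerate in the way that a Morse function is. The exponent of the rate is the smallest of $s/(2s+1)$, $(4s-2)/(4s+d+1)$ and $s^2/(2s+d)$. Except for five pairs $(s,d)$, our upper and lower bounds agree up to a constant factor. The same rate is minimax for the volume of a single regular superlevel set.
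\end{abstract}

\maketitle

\section{Introduction}

Persistent homology is computed from a finite sample, but the object of interest is usually the distribution that produced the sample. P.~Bubenik and P.~Kim \cite{BK} made this precise by attaching two filtered complexes, the Morse complex and the \v{C}ech complex, to a density $f$ on a manifold. They asked how accurately the resulting persistent homology can be recovered. In degree zero the \v{C}ech complex has a bar of length $1/f(x)$ for each point $x$. Sorted by length and weighted by the distribution, these bars form the \emph{Betti--$0$ function} $\beta_f$. In \cite{BK} it is estimated for the von Mises--Fisher family on $S^2$, and nonparametric families are set aside.

Nonparametric estimates of barcodes have since been obtained by estimating the function in the uniform norm and appealing to stability \cite{BCKL,Fasy}. For smoothness $s$ and dimension $d$, such an argument cannot give a rate better than $n^{-s/(2s+d)}$, the rate for $f$ itself.

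Our purpose is to find the true rate for the Betti--$0$ function. We work with a class $\Sigma(s,L)$ of positive H\"older densities whose gradient is smaller than $u$ on a set of volume at most $Lu^d$ (Definition~\ref{def:classes}). Every smooth positive Morse density belongs to it once $L$ is large. Examples are the nonuniform von Mises--Fisher densities and the Bingham densities with distinct eigenvalues. Let
\begin{equation}\label{eq:rate}
\psi_n=n^{-\frac{s}{2s+1}}+n^{-\frac{4s-2}{4s+d+1}}
+\frac{1}{(\log n)^{s}}\Bigl(\frac{\log n}{n}\Bigr)^{\frac{s^2}{2s+d}} .
\end{equation}
Call the pair $(s,d)$ \emph{exceptional} if $d=s(2s-1)$ and $2\le d\le 6$. There are five such pairs.

\begin{thm}\label{thm:main}
Let $\M$ be a closed Riemannian manifold of dimension $d\geq1$, let $s>1$, and let $L$ be sufficiently large. Let $\cD$ denote the barcode metric. If $(s,d)$ is not exceptional, then
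\[
\inf_{\hat\beta}\ \sup_{f\in\Sigma(s,L)}E_f\,\cD(\hat\beta,\beta_f)\asymp\psi_n
\]
as $n\to\infty$, where the infimum is over all estimators based on a sample of size $n$. If $(s,d)$ is exceptional, the left side lies between $c\psi_n$ and $n^{o(1)}\psi_n$.
\end{thm}

Thus in every dimension $d\ge2$ the Betti--$0$ function is easier to estimate than the density by a power of $n$. Each term of \eqref{eq:rate} can dominate. For $s=3$ the exponent is $3/7$ when $d\le10$, it is $10/(d+13)$ when $11\le d\le57$, and it is $9/(d+6)$ when $d\ge58$.

The third term has a geometric explanation. A ripple of wavelength $\delta$ and height $\delta^s$ that follows the level sets of $f$ changes $\beta_f$ by about $\delta^s$. The level sets can only be located to within about $n^{-s/(2s+d)}$. When $\delta$ is somewhat smaller than this, the phase of the ripple cannot be read from the sample, even if the ripple fills an open region.

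The same proof settles a basic question about level sets. Let $\nu$ be the normalized volume, and let $\Sigma_{t}(s,L)$ be the class of H\"older densities for which $t$ is a uniformly regular value.

\begin{thm}\label{thm:level}
Let $s>1$ and $t_0>0$, and let $L$ be sufficiently large. If $(s,d)$ is not exceptional, then
\[
\inf_{\hat V}\ \sup_{f\in\Sigma_{t_0}(s,L)}E_f\bigl|\hat V-\nu\{f\ge t_0\}\bigr|\asymp\psi_n .
\]
If $(s,d)$ is exceptional, the left side lies between $c\psi_n$ and $n^{o(1)}\psi_n$.
\end{thm}

The closest earlier results concern the first term of \eqref{eq:rate}. Integration over a hypersurface is known to produce one-dimensional rates. See W.~Qiao \cite{Qiao} for kernel estimators, and X.~Chen and W.~Y.~Gao \cite{CG} for minimax results on integrals over submanifolds and superlevel sets. When the hypersurface is unknown, these results rest on a low order expansion, and need $s$ to be large enough compared with $d$. As far as we know, the other two rates and the exact range of the first are new. The superlevel set itself is harder to estimate than its volume \cite{RV}.

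Without a condition on the gradient, C.~Butucea, M.~Mougeot and K.~Tribouley \cite{BMT} estimate the excess mass, which is an antiderivative of the volume function, at the rate $(n\log n)^{-s/(2s+d)}$. A gain by a power of $n$ is not to be expected in that generality. Indeed, the distance from $\beta_f$ to the Betti--$0$ function of the uniform density is $\|f-1\|_1$, and for the $L^1$ norm in white noise only logarithmic gains are possible \cite{LNS}. The discrete analogue of our problem, estimating a distribution up to permutation, is treated in \cite{HJW}.

Several of our tools are classical. Expanding a functional about a pilot estimator and estimating selected multilinear terms goes back to \cite{BR,KP,RLTV}. Priors with random signs are used in \cite{BM}, and priors with matching moments in \cite{LNS,CL}. We combine the expansion, carried to order $\log n$, with a second frequency decomposition in the filtration parameter. For the lower bound we introduce a prior that hides the phase of a ripple. Our estimators use the values of $s$ and $L$.

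The paper is arranged as follows. Section~\ref{sec:background} fixes the statistical and topological notation. Section~\ref{sec:volume} reduces the Betti--$0$ function to the volumes of superlevel sets. In Section~\ref{sec:lower} we examine three families of perturbed densities, one for each term of \eqref{eq:rate}, and obtain the lower bounds. In Section~\ref{sec:upper} we construct the estimators.

\section{Background and notation}\label{sec:background}

\subsection{Statistics}

Throughout, $\M$ is a smooth closed Riemannian manifold of dimension $d$, and densities are taken with respect to the normalized volume $\nu$. We fix $s>1$ and put $q=\lceil s\rceil$. The $C^s$ norm is the sum of the uniform norms of the derivatives of order less than $q$ and the H\"older seminorms, with exponent $s-q+1$, of those of order $q-1$. On $\M$ it is computed in a fixed finite atlas. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $f$, and $n$ is always large.

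\begin{defn}\label{def:classes}
Let $\Sigma(s,L)$ be the set of densities $f$ with $\|f\|_{C^s}\le L$, $f\ge1/L$ and
\begin{equation}\label{eq:margin}
\nu\{|\nabla f|\le u\}\le Lu^d\quad\text{for all }u>0.
\end{equation}
For $t>0$, let $\Sigma_t(s,L)$ be the set of densities $f$ with $\|f\|_{C^s}\le L$ such that $|\nabla f|\ge1/L$ wherever $|f-t|\le1/L$.
\end{defn}

The following exponents will be used:
\[
\alpha_k=\frac{k(1+k(s-1))}{k(2s+d)-d+1}\quad(k\ge1),\qquad
\alpha_*=\frac{s^2}{2s+d},\qquad \alpha=\min(\alpha_1,\alpha_2,\alpha_*).
\]
The exponents in \eqref{eq:rate} are $\alpha_1$, $\alpha_2$ and $\alpha_*$. We have $\psi_n\asymp n^{-\alpha}$ if $\alpha=\min(\alpha_1,\alpha_2)$, and $\psi_n\asymp n^{-\alpha}(\log n)^{\alpha-s}$ otherwise.

\begin{lemma}\label{lem:exponents}
We have $\inf_{k\ge3}\alpha_k>\alpha$. Furthermore, $\alpha=\alpha_1=\alpha_*$ if and only if $(s,d)$ is exceptional.
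\end{lemma}

\begin{proof}
Observe that $\alpha_k\ge(1+k(s-1))/(2s+d)$, strictly if $d\ge2$. So $\alpha_k\to\infty$, and it suffices to show that $\alpha_k>\alpha$ for each $k\ge3$. If $d=1$ then $\alpha_k>\alpha_1$. If $d\ge2$ and $k\ge s+1$ then $\alpha_k>\alpha_*$. In the remaining case $s>2$, and we claim that $\alpha_k>\alpha_2$, that is,
\[
k(1+k(s-1))(4s+1+d)>(4s-2)(2ks+1+(k-1)d).
\]
The coefficients of $d$ differ by $(k-2)((s-1)(k-2)-1)>0$. For the other terms, $k(1+k(s-1))(4s+1)\ge(2s-1)(4ks+2)$.

Finally, $\alpha_1=\alpha_*$ means that $d=s(2s-1)$, and then $\alpha_1\le\alpha_2$ reduces to $(s-1)(s-2)(2s+1)\le0$.
\end{proof}

For lower bounds we will observe a Poisson process with intensity $2nf\,d\nu$. It has at least $n$ points except with probability $e^{-cn}$, and our losses may be truncated to be bounded. So a lower bound of order $\psi_n$ for this process is also one for a sample of size $n$.

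Fix a positive continuous density $f_0$, and let $\langle p,p'\rangle=2n\int pp'f_0^{-1}d\nu$, with norm $\|\cdot\|$. Let $p$ be a random bounded function, taking finitely many values, such that $f_0+p$ is a density. Write $Q_p$ for the resulting mixture of Poisson laws, and $\TV$ for total variation distance.

\begin{lemma}\label{lem:tv}
For two such random functions,
\[
4\TV(Q_p,Q_{p'})^2\le\sum_{k\ge1}\frac1{k!}\bigl\|Ep^{\otimes k}-Ep'^{\otimes k}\bigr\|^2 .
\]
If $p'=0$, the right side is $Ee^{\langle p,\tilde p\rangle}-1$, where $\tilde p$ is an independent copy of $p$.
\end{lemma}

\begin{proof}
For a fixed $p$, the likelihood ratio with respect to $Q_0$ is the product of $1+p/f_0$ over the observed points. The inner product in $L^2(Q_0)$ of the ratios for $p$ and $\tilde p$ is $e^{\langle p,\tilde p\rangle}=\sum_k\langle p^{\otimes k},\tilde p^{\otimes k}\rangle/k!$. Hence the right side is the squared $L^2(Q_0)$ distance between the densities of the two mixtures. Their $L^1(Q_0)$ distance is $2\TV(Q_p,Q_{p'})$.
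\end{proof}

\subsection{Topology}

We recall the construction of \cite[Section 3.3]{BK}. At parameter $r\ge0$, the \emph{\v{C}ech filtration} of the singular chains of $\M$ is spanned by the constant simplices and the simplices lying in $\{f\ge1/r\}$. Every point $x$ represents a separate class in degree zero until $r=1/f(x)$, and so contributes a bar with endpoints $0$ and $1/f(x)$.

\begin{defn}[\cite{BK}]
Let $F_f(r)=\int_{\{f\ge1/r\}}f\,d\nu$. The \emph{Betti--$0$ function} of $f$ is
\[
\beta_f(x)=\inf\{r\mid F_f(r)\ge x\},\qquad 0<x\le1 .
\]
\end{defn}

In other words, $\beta_f$ is the quantile function of $1/f(X)$, where $X$ has density $f$. The barcode metric used in \cite{BK} adds up the symmetric differences of matched bars, and minimizes over matchings. For bars that all start at $0$, it is optimal to match them in order of length. Accordingly, for Betti--$0$ functions we put
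\[
\cD(\beta,\beta')=\int_0^1|\beta(x)-\beta'(x)|\,dx .
\]

\section{The Betti--$0$ function and the volume function}\label{sec:volume}

Let $V_f(t)=\nu\{f\ge t\}$. For bounded densities $f,f'$ and $\varphi\in C^1(\R)$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int_\M(\varphi(f)-\varphi(f'))\,d\nu=\int_\R\varphi'(t)(V_f(t)-V_{f'}(t))\,dt .
\end{equation}

\begin{lemma}\label{lem:reduction}
Let $J=[1/L,L]$. Over $\Sigma(s,L)$, the minimax risk for $\beta_f$ in the metric $\cD$ and the minimax risk for $V_f$ in $L^1(J)$ agree up to constant factors.
\end{lemma}

\begin{proof}
For $t\in J$ and $0<x\le1$ we have
\[
F_f(1/t)=tV_f(t)+\int_t^LV_f,\qquad \beta_f(x)=\tfrac1L+\bigl|\{r\in J\mid F_f(r)<x\}\bigr| .
\]
Given $\hat V$, define $\hat F$ and $\hat\beta$ by the same formulas. Then
\[
\cD(\hat\beta,\beta_f)\le\|\hat F-F_f\|_{L^1(J)}\le C\|\hat V-V_f\|_{L^1(J)} .
\]
Conversely, $V_f(t)=\int_0^1\beta_f(x)\mathbf 1\{t\le1/\beta_f(x)\}\,dx$. Given $\hat\beta$, truncate it to take values in $J$ and define $\hat V$ by this formula. For $r\le r'$ in $J$,
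\[
\int_0^\infty\bigl|r\mathbf 1\{t\le1/r\}-r'\mathbf 1\{t\le1/r'\}\bigr|\,dt=\frac{2(r'-r)}{r'} .
\]
So $\|\hat V-V_f\|_{L^1(J)}\le2L\,\cD(\hat\beta,\beta_f)$.
\end{proof}

Away from critical points the volume function is as smooth as the density. Let $U\subset\R^d$ be the ball of radius $2$ about the origin.

\begin{lemma}\label{lem:smooth}
Suppose that $\|f\|_{C^s(U)}\le C_0$ and $\partial_1f\ge1/C_0$ on $U$. Let $\chi$ be smooth and supported in the unit ball, with derivatives up to order $q$ bounded by $C_0$. Then $V(t)=\int\chi\mathbf 1\{f\ge t\}\,dx$ satisfies $\|V\|_{C^s(\R)}\le C$.
\end{lemma}

\begin{proof}
For $y\in\R^{d-1}$ with $|y|\le1$, let $H_y(v)=\int_v^\infty\chi(x_1,y)\,dx_1$. The function $f(\cdot,y)$ is increasing on a chord of $U$, and its inverse has bounded $C^s$ norm. So $H_y\circ f(\cdot,y)^{-1}$ has bounded $C^s$ norm, and it is constant near each end of its domain. Extending it by these constants and integrating over $y$ gives $V$.
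\end{proof}

\section{Volume functions of certain perturbed densities}\label{sec:lower}

In this section we prove the lower bounds in Theorems \ref{thm:main} and~\ref{thm:level}.

\subsection{Perturbations of a Morse density}

Fix $t_0>0$, which is arbitrary for Theorem~\ref{thm:main}. Choose a smooth positive Morse density $f_0$ that attains $t_0$ as a regular value. Near a point of $f_0^{-1}(t_0)$ we may take coordinates ranging over a box $[t_0-b,t_0+b]\times[0,b]^{d-1}$ in which
\[
f_0(x)=x_1,\qquad d\nu=c_0\,dx
\]
for a constant $c_0$. For $d\ge2$, take $f_0$ as the first coordinate and replace the last coordinate by the integral of the volume density along it. For $d=1$, choose $f_0$ to be affine in arc length near the point.

Let $h$ be small, with $b/h$ an integer. Cut $I=[t_0,t_0+b]$ into the intervals $I_j=[t_j,t_j+h]$, where $t_j=t_0+jh$. Call $I_j\times[0,b]^{d-1}$ the $j$-th \emph{slab}, and cut each slab into cubes $R$ of side $h$. If $\zeta$ is a function on the unit cube, $\zeta_R$ denotes its copy on $R$, obtained by translating and dilating the variable.

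We will put priors on densities $f=f_0+p$. In each case $p$ is smooth, is supported in the interiors of the slabs, has integral zero on each slab, and satisfies $\|p\|_{C^s}\le C$ and $|p|+|\nabla p|\le Ch^{s-1}$. The gradient of $f$ is then bounded below on the box. So $f$ lies in both $\Sigma(s,L)$ and $\Sigma_{t_0}(s,L)$ when $L$ is large. Also, $x_1\mapsto f(x)$ maps each $I_j$ onto itself. Hence for $t\in I_j$, the value $V_f(t)$ depends only on the restriction of $p$ to the $j$-th slab, and $V_f=V_{f_0}$ outside $I$.

Suppose that for each $t\in I$ the prior is an equal mixture of two priors with the following properties:
\begin{itemize}
\item the two laws of the Poisson process are at total variation distance at most $1/2$;
\item the two means of $V_f(t)$ differ by $\Gamma(t)\geq 0$;
\item under each prior, $V_f(t)$ has standard deviation at most $\gamma$.
\end{itemize}
By the two-point inequality, every estimator of $V_f(t)$ has Bayes risk at least $\Gamma(t)/4-\gamma$. If
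\begin{equation}\label{eq:goal}
\int_I\Gamma(t)\,dt\ge c\psi\quad\text{and}\quad\gamma=o(\psi)
\end{equation}
for a sequence $\psi$, then integration over $I$ and Lemma~\ref{lem:reduction} give a lower bound of order $\psi$ in Theorem~\ref{thm:main}.

For Theorem~\ref{thm:level}, choose $t\in I$ with $\Gamma(t)\ge c\psi/b$, and translate $p$ by $t_0-t$ along the first axis. This translates $V_f-V_{f_0}$ by the same amount. The total variation estimates below use only a lower bound on $f_0$, so they remain valid. Therefore it suffices to obtain \eqref{eq:goal} for each term $\psi$ of \eqref{eq:rate}, in the cases where that term can be the largest.

If $p_j$ is supported in the $j$-th slab, then \eqref{eq:layer} with $\varphi(t)=(t-t_j)^2/2$ gives
\begin{equation}\label{eq:slab}
\int_{I_j}|V_{f_0+p_j}-V_{f_0}|\,dt\ \ge\ \frac{c_0}{h}\int\Bigl((x_1-t_j)p_j+\tfrac12p_j^2\Bigr)dx .
\end{equation}

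\subsection{Ridges}

Let $h\asymp n^{-1/(2s+1)}$. Take $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$ and $\int v\zeta(v)\,dv>0$. Take a nonzero $\zeta_1\ge0$ in $C_c^\infty((0,b)^{d-1})$, or $\zeta_1=1$ if $d=1$. Put
\[
p_j=c_1h^s\,\zeta\Bigl(\frac{x_1-t_j}{h}\Bigr)\zeta_1(x_2,\dots,x_d),\qquad p=\sum_j\sigma_jp_j ,
\]
where the $\sigma_j$ are independent and uniform on $\{0,1\}$. For $t\in I_j$, split the prior according to $\sigma_j$. The processes in different slabs are independent, and $\|p_j\|^2\le Cc_1^2nh^{2s+1}$. By Lemma~\ref{lem:tv}, the total variation distance is at most $1/2$ if $c_1$ is small. Here $\gamma=0$, and \eqref{eq:slab} gives $\int_{I_j}\Gamma\ge ch^{s+1}$. So \eqref{eq:goal} holds with $\psi=h^s\asymp n^{-\alpha_1}$.

\subsection{Rough slabs}

If $d=1$ then $\alpha_2>\alpha_1$, so assume that $d\ge2$. Let $h\asymp n^{-2/(4s+d+1)}$. Take a nonzero $\zeta\in C_c^\infty((0,1)^d)$ which is odd under $x_2\mapsto1-x_2$. Put
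\[
p_j=c_1h^s\sum_{R\text{ in slab }j}\xi_R\zeta_R,\qquad p=\sum_j\sigma_jp_j ,
\]
with $\sigma_j$ as before and independent uniform signs $\xi_R$. Again split the prior according to $\sigma_j$. We have
\[
Ee^{\langle p_j,\tilde p_j\rangle}=\prod_R\cosh\bigl(\|c_1h^s\zeta_R\|^2\bigr)\le\exp\bigl(Cc_1^4h^{1-d}(nh^{2s+d})^2\bigr)\le e^{Cc_1^4}.
\]
So the total variation distance is at most $1/2$ if $c_1$ is small.

Reflecting a cube preserves $f_0$ and $\nu$, and reverses the sign of $\zeta_R$. Hence $V_f$ does not depend on the signs $\xi_R$, and $\gamma=0$. The linear term in \eqref{eq:slab} vanishes, and the quadratic term gives $\int_{I_j}\Gamma\ge ch^{2s}$. So \eqref{eq:goal} holds with $\psi=h^{2s-1}\asymp n^{-\alpha_2}$.

\subsection{Ripples with a hidden phase}

We may assume that $\alpha_*\le\alpha_1$, that is, $d\ge s(2s-1)$. Let
\[
h\asymp\Bigl(\frac{\log n}{n}\Bigr)^{1/(2s+d)},\qquad K=\lceil2\log n\rceil,\qquad\delta=\frac{c_1h^s}{K} .
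\]
Then $\delta=o(h)$, and $\delta^s$ has the order of the third term of \eqref{eq:rate}. Take $\zeta,\eta\in C_c^\infty((0,1)^d)$ such that $\eta\ge0$ is nonzero, $\zeta=1$ on the support of $\eta$, and $\int\zeta=0$. The ripple on the cube $R$ is
\[
w_R=\frac{\delta^{s+1}}{\pi}\,\partial_1\bigl(\eta_R\sin(\pi x_1/\delta)\bigr).
\]
It has integral zero, and $|\nabla^jw_R|\le C\delta^{s-j}$ for $j\le q$. Let the $m_R$ be independent binomial variables with parameters $K$ and $1/2$. Let $\sigma$ be one further uniform sign, shared by all the cubes. Put
\[
p_R=\delta m_R\zeta_R+\sigma(-1)^{m_R}w_R,\qquad p=\sum_Rp_R .
\]
The first summand displaces the level sets by $m_R$ half wavelengths, and the second moves the ripple with them. Since $\delta m_R\le c_1h^s$, the required bounds on $p$ hold. We split the prior according to $\sigma$.

\begin{lemma}
For $c_1$ small, the laws of the process given $\sigma=1$ and given $\sigma=-1$ are at total variation distance $o(1)$.
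\end{lemma}

\begin{proof}
Given $\sigma$, the tensor $Ep_R^{\otimes k}$ is a fixed linear function of the numbers $\sigma^lE[m_R^{k-l}(-1)^{lm_R}]$, for $0\le l\le k$. A $K$-th difference annihilates polynomials of degree less than $K$. So the numbers with odd $l$ vanish when $k\le K$, and the first $K$ moments do not depend on $\sigma$. For small $c_1$ we have $\|p_R\|^2\le Cc_1^2nh^{2s+d}\le K/10$. By Lemma~\ref{lem:tv}, the squared distance on one cube is at most
\[
\sum_{k>K}\frac{(K/10)^k}{k!}\le\sum_{k>K}(e/10)^k\le3^{-K}\le n^{-2}.
\]
Given $\sigma$ the cubes are independent, and there are $o(n)$ of them.
\end{proof}

\begin{lemma}
This prior satisfies \eqref{eq:goal} with $\psi=\delta^s$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=(\delta/\pi)\sin(\pi t/\delta)$ and $f_1=f_0+\sum_R\delta m_R\zeta_R$. On the support of $w_R$ we have $\varphi'(f_1)=(-1)^{m_R}\cos(\pi x_1/\delta)$. By Taylor's formula and an integration by parts,
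\[
\int\varphi(f)\,d\nu=\int\varphi(f_1)\,d\nu+\sigma c_0\delta^s\sum_R\int\eta_R\sin^2(\pi x_1/\delta)\,dx+O(\delta^{2s-1}).
\]
The sum over $R$ tends to a positive constant, because $\delta=o(h)$. The law of $f_1$ does not depend on $\sigma$. Since $|\varphi'|\le1$ and $s>1$, \eqref{eq:layer} gives $\int_I\Gamma\ge c\delta^s$.

Given $\sigma$, the difference $V_f(t)-V_{f_0}(t)$ is a sum of independent contributions from the $(b/h)^{d-1}$ cubes of one slab. Each is at most $Ch^{d-1}\sup|p|\le Ch^{d-1+s}$ in absolute value. So $\gamma\le Ch^{s+(d-1)/2}$. As $d\ge s(2s-1)$, this exponent is at least $s^2+(s-1)/2$, and therefore $\gamma=o(\delta^s)$.
\end{proof}

This completes the proof of the lower bounds.

\section{Statistical estimation of the Betti--$0$ function}\label{sec:upper}

We first treat a region without critical points, given a pilot estimate of the density. We then cover $\M$ by such regions, with sizes chosen from the data.

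\subsection{A local problem}

Fix $C_0$. Let $N$ be a large real number and let $K$ be an even integer with $\log N\le K\le C_0\log N$. Put
\[
N_1=N/K,\qquad\lambda_0=N_1^{1/(2s+d)},\qquad A=\lambda_0^{-s}.
\]
On the ball $U$ of radius $2$ we have known smooth functions $\chi$ and $g$, and an unknown function $f=g+\eps$. Assume the following.
\begin{enumerate}
\item[(L1)] $\chi$ is supported in the unit ball, with derivatives up to order $q$ bounded by $C_0$.
\item[(L2)] $\|f\|_{C^s},\|g\|_{C^s}\le C_0$ and $\partial_1f,\partial_1g\ge1/C_0$.
\item[(L3)] $|\eps|\le C_0A$, and $|\nabla^jg|\le C_0\lambda_0^{j-1}$ for $1\le j\le q+1$.
\item[(L4)] We observe independent random signed measures $Y_1,\dots,Y_K$ on $U$ such that, for bounded $v$,
\[
E\int v\,dY_i=\int v\eps\,dx,\qquad\Var\int v\,dY_i\le\frac{C_0\|v\|_2^2}{N_1}.
\]
\end{enumerate}

\begin{prop}\label{prop:local}
Let $V(t)=\int\chi\mathbf 1\{f\ge t\}\,dx$. If $(s,d)$ is not exceptional, there is an estimator with $\sup_tE|\hat V(t)-V(t)|\le C\psi_N$, where $C$ depends only on $s$, $d$ and $C_0$. If $(s,d)$ is exceptional, the same holds with $C_\epsilon N^{-\alpha+\epsilon}$ on the right, for every $\epsilon>0$.
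\end{prop}

The proof takes up the next two subsections. In them, constants do not depend on $t$ or on the order $k$ of a term.

\subsection{Expansion of the volume function}

Choose a real function $\Theta$ with $\Theta(-\infty)=0$ such that the Fourier transform of $\Theta'$ is smooth, even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Then $\int\Theta'=1$, and the higher moments of $\Theta'$ vanish. For $\Omega\ge1$ let
\[
V_\Omega(t)=\int\chi\,\Theta(\Omega(f-t))\,dx=\int\Theta'(v)V(t+v/\Omega)\,dv .
\]
By Lemma~\ref{lem:smooth}, $|V_\Omega(t)-V(t)|\le C\Omega^{-s}$.

Put $\Omega_1=N_1^{\alpha/s}$. Since $\alpha\le\alpha_*$, we have $\Omega_1A\le1$. Let $c_2$ be a small constant, to be fixed below. We take $\Omega$ to be the largest power of $2$ not exceeding
\[
\begin{cases}
N^{\alpha/s}&\text{if }\alpha=\min(\alpha_1,\alpha_2),\\
c_2\Omega_1\log N&\text{otherwise.}
\end{cases}
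\]
Let $D=\Omega/\Omega_1$. In both cases, for large $N$,
\begin{equation}\label{eq:Omega}
\Omega^{-s}\asymp\psi_N,\qquad 1\le D\le c_2\log N,\qquad\Omega A\le D .
\end{equation}
So it is enough to estimate $V_\Omega(t)$.

Since $|\Theta^{(k)}|\le C2^k$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
V_\Omega(t)=\sum_{k=0}^K\frac{T_k}{k!}+O\Bigl(\frac{(CD)^{K+1}}{(K+1)!}\Bigr),\qquad
T_k=\int\chi\,\Omega^k\Theta^{(k)}(\Omega(g-t))\,\eps^k\,dx .
\end{equation}
As $D\le c_2K$, the remainder is $O(e^{-K})=O(1/N)$ for small $c_2$.

We now decompose $T_k$ in two ways. The first is in the filtration parameter. Let $\phi_1=\Theta$, and let $\phi_\omega(v)=\Theta(\omega v)-\Theta(\omega v/2)$ for $\omega=2,4,\dots,\Omega$. These functions add up to $\Theta(\Omega v)$. For $\omega\ge2$, $\phi_\omega$ is a dilate of a fixed Schwartz function whose Fourier transform is supported in $1/2\le|\xi|\le2$. Fourier inversion gives
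\begin{equation}\label{eq:phi}
|\phi_\omega^{(k)}(v)|\le C(3\omega)^k(1+\omega|v|)^{-2}
\end{equation}
for $k\ge1$. When $\omega\ge2$ this also holds for $-q\le k\le0$, where negative orders denote the Schwartz antiderivatives. Since $\partial_1g\ge1/C_0$,
\begin{equation}\label{eq:coarea}
\int_U(1+\omega|g-t|)^{-2}\,dx\le C/\omega .
\end{equation}

The second decomposition is in space. Fix a smooth kernel $W$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1$ to $q$. Write $W_\lambda=\lambda^dW(\lambda\,\cdot)$. Let $\Delta_{\lambda_0}=W_{\lambda_0}$, and let $\Delta_\lambda=W_\lambda-W_{\lambda/2}$ for $\lambda=2\lambda_0,4\lambda_0,\dots$. Put $\eps_\lambda=\Delta_\lambda*\eps$. On the unit ball $\eps=\sum_\lambda\eps_\lambda$, and
\begin{equation}\label{eq:pieces}
|\nabla^j\eps_\lambda|\le C\lambda^{j-s}\quad(0\le j\le q),\qquad
E|\Delta_\lambda*Y_i|^2\le CA^2(\lambda/\lambda_0)^d .
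\end{equation}
The first bound follows from (L3) when $\lambda=\lambda_0$, and otherwise from (L2) and the vanishing moments. The second follows from the first and (L4), because $\lambda_0^d/N_1=A^2$.

Thus for $2\le k\le K$, $T_k$ is the absolutely convergent sum, over $\omega$ and all $k$-tuples $(\lambda_1,\dots,\lambda_k)$, of the terms
\[
T=\int\chi\,\phi_\omega^{(k)}(g-t)\prod_{i=1}^k\eps_{\lambda_i}\,dx .
\]
When considering one term we relabel so that $\lambda_1\ge\dots\ge\lambda_k$. Its unbiased estimator is
\[
\hat T=\int\chi\,\phi_\omega^{(k)}(g-t)\prod_{i=1}^k(\Delta_{\lambda_i}*Y_i)\,dx .
\]
Let $\mu=\max(\omega,\lambda_1)$ and $P=\prod_{i=2}^k(\lambda_i/\lambda_0)$, and put
\[
B=\mu^{-s}(\omega A)^{k-1}P^{-s},\qquad S=(\omega/N_1)^{1/2}(\omega A)^{k-1}P^{d/2}.
\]
These are the costs of discarding the term and of estimating it.

\begin{lemma}\label{lem:term}
We have $|T|\le C^kB$ and $E|\hat T-T|\le C^kS$.
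\end{lemma}

\begin{proof}
By \eqref{eq:phi}, \eqref{eq:coarea} and \eqref{eq:pieces}, $|T|\le C^k\omega^{k-1}\prod_i\lambda_i^{-s}$. This is the first claim when $\omega\le\lambda_1$. If $\omega>\lambda_1$ then $\omega\ge2$, and we integrate by parts $q$ times in $x_1$. This replaces $\phi_\omega^{(k)}$ by $\phi_\omega^{(k-q)}$, and applies the operator $v\mapsto-\partial_1(v/\partial_1g)$ to $\chi\prod_i\eps_{\lambda_i}$ a total of $q$ times. By (L1)--(L3) and \eqref{eq:pieces}, the result is bounded by $C^kk^q\lambda_1^q\prod_i\lambda_i^{-s}$. So, after enlarging $C$, the estimate improves by the factor $(\lambda_1/\omega)^q\le(\lambda_1/\omega)^s$. This proves the first claim.

For the second, write
\[
\hat T-T=\sum_{j=1}^k\int v_j\,(\Delta_{\lambda_j}*Y_j-\eps_{\lambda_j})\,dx,
\]
where
\[
v_j=\chi\,\phi_\omega^{(k)}(g-t)\prod_{i<j}\eps_{\lambda_i}\prod_{i>j}(\Delta_{\lambda_i}*Y_i).
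\]
The function $v_j$ is independent of $Y_j$, and $\|\Delta_\lambda\|_1\le C$. By (L4), the $j$-th summand has second moment at most $CE\|v_j\|_2^2/N_1$. By independence, \eqref{eq:phi}--\eqref{eq:pieces} and the bound $|\eps_\lambda|\le CA$,
\[
E\|v_j\|_2^2\le C^k\omega^{2k-1}A^{2(k-1)}P^d .
\]
Take square roots and sum over $j$.
\end{proof}

The next lemma is where the three exponents enter. Put $\theta=d/(2s+d)$ and
\begin{equation}\label{eq:slack}
\kappa_1=\Omega_1^s(\Omega_1/N_1)^{1/2}=N_1^{(\alpha/\alpha_1-1)/2},\qquad
\kappa_*=\Omega_1A=N_1^{(\alpha-\alpha_*)/s}.
\end{equation}
Both are at most $1$. By Lemma~\ref{lem:exponents}, at least one is a negative power of $N_1$ unless $(s,d)$ is exceptional.

\begin{lemma}\label{lem:min}
For every term of order $k\ge2$,
\[
\min(B,S)\le D^k\max\bigl(N_1^{-\alpha_k},\ \kappa_1^{1-\theta}\kappa_*N_1^{-\alpha}\bigr).
\]
\end{lemma}

\begin{proof}
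Let $\ell=\min(\mu,\Omega_1)$. Then $\mu\ge\ell$ and $\omega\le D\ell$, so
\begin{equation}\label{eq:BS}
D^{-k}B\le\ell^{-s}(\ell A)^{k-1}P^{-s},\qquad
D^{-k}S\le(\ell/N_1)^{1/2}(\ell A)^{k-1}P^{d/2}.
\end{equation}
In the geometric mean with weights $\theta$ and $1-\theta$, the powers of $P$ cancel. Hence
\[
D^{-k}\min(B,S)\le G_k(\ell):=\ell^{-s\theta}(\ell/N_1)^{(1-\theta)/2}(\ell A)^{k-1}.
\]
We have $G_k(\Omega_1)\le G_2(\Omega_1)=\kappa_1^{1-\theta}\kappa_*N_1^{-\alpha}$. This settles the case $\mu\ge\Omega_1$.

Suppose that $\mu<\Omega_1$. Then $\ell=\mu$ and $P\le(\ell/\lambda_0)^{k-1}$. With $(\ell/\lambda_0)^{k-1}$ in place of $P$, the right sides of \eqref{eq:BS} become
\[
\ell^{-1-k(s-1)}\quad\text{and}\quad(\ell/N_1)^{1/2}(\ell^{2+d}/N_1)^{(k-1)/2}.
\]
At $\ell=\Lambda_k:=N_1^{k/(k(2s+d)-d+1)}$ both equal $N_1^{-\alpha_k}$, and therefore so does $G_k$. If $\ell\le\Lambda_k$, then $D^{-k}S\le N_1^{-\alpha_k}$, since the second expression increases with $\ell$. If $\Lambda_k<\ell<\Omega_1$, then $G_k(\ell)\le\max(G_k(\Lambda_k),G_k(\Omega_1))$, since $G_k$ is a multiple of a power of $\ell$.
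\end{proof}

\subsection{The local estimator}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We estimate the sum in \eqref{eq:taylor} term by term. The term $T_0$ is known. Assume first that $(s,d)$ is not exceptional.

\emph{The linear term.} Estimate $T_1$ by replacing $\eps\,dx$ with the average of $Y_1,\dots,Y_K$. By (L4) and \eqref{eq:coarea}, the expected error is at most $C(\Omega/N)^{1/2}$. This is at most $CN^{-\alpha_1}$, because $\Omega\le N^{1/(2s+1)}$ for large $N$.

\emph{Terms of order $k\ge3$, and of order $2$ if $\alpha<\alpha_2$.} Estimate $T$ by $\hat T$ if $S<B$, and by $0$ otherwise. Only finitely many terms are kept, since $S<B$ forces $\mu^{2s}<N_1$. By Lemma~\ref{lem:term}, the expected error is at most $C^k\min(B,S)$. By Lemmas \ref{lem:exponents} and~\ref{lem:min}, there is $\alpha'>\alpha$, depending only on $s$ and $d$, with $\min(B,S)\le D^kN_1^{-\alpha'}$. By \eqref{eq:Omega} we also have $B\le D^k(\mu P)^{-s}$. Fix $\tau\in(0,1)$ with $(1-\tau)\alpha'>\alpha$. Since $(\mu P)^2\ge\omega\prod_{i=1}^k(\lambda_i/\lambda_0)$, the two bounds give
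\[
\min(B,S)\le D^kN_1^{-(1-\tau)\alpha'}\Bigl(\omega\prod_{i=1}^k\frac{\lambda_i}{\lambda_0}\Bigr)^{-s\tau/2}.
\]
The last factor sums to at most $C^k$ over all $\omega$ and all $k$-tuples. So these terms contribute in total at most
\begin{equation}\label{eq:high}
N_1^{-(1-\tau)\alpha'}\sum_k\frac{(CD)^k}{k!}\le e^{CD}N_1^{-(1-\tau)\alpha'}.
\end{equation}
Here $C$ does not depend on $c_2$, and $e^{CD}\le N^{Cc_2}$. We fix $c_2$ so small that \eqref{eq:high} is $o(\psi_N)$.

\emph{The quadratic term when $\alpha=\alpha_2$.} Here no logarithm may be lost. In $\hat T$, replace $Y_1$ and $Y_2$ by the averages of the first $K/2$ and the last $K/2$ measures. These satisfy (L4) with $N/2$ in place of $N_1$. The proof of Lemma~\ref{lem:term} then gives
\[
E|\hat T-T|\le C\bigl(S_0+\omega^{3/2}N^{-1/2}A\bigr),\qquad S_0=\omega^{3/2}\lambda_2^{d/2}/N .
\]
Keep the term if $S_0<B=\omega\mu^{-s}\lambda_2^{-s}$, and discard it otherwise. A kept term has $\mu^s<N$, so $O(\log^3N)$ terms are kept. By \eqref{eq:slack}, the quantities $\omega^{3/2}N^{-1/2}A$ for these terms add up to at most $(\log N)^C\kappa_1\kappa_*N^{-\alpha}=o(N^{-\alpha})$.

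It remains to sum $\min(B,S_0)$. For $0\le\vartheta<\theta$, the expression $B^\vartheta S_0^{1-\vartheta}$ is a multiple of $\mu^{-s\vartheta}$ times positive powers of $\omega$ and $\lambda_2$. Since $\omega\le\mu$ and $\lambda_2\le\lambda_1\le\mu$, its sum over the terms with $\ell\le\mu<2\ell$ is at most
\[
C(\ell^{1-2s})^\vartheta(\ell^{(3+d)/2}/N)^{1-\vartheta}=CN^{-\alpha_2}(\ell/\Lambda)^{\varsigma(\vartheta)},
\]
where $\Lambda=N^{2/(4s+d+1)}$ and $\varsigma(\vartheta)=(1-2s)\vartheta+(1-\vartheta)(3+d)/2$.

Clearly $\varsigma(0)>0$. We claim that $\varsigma(\theta)<0$. Indeed, $G_2(\ell)$ is a multiple of $\ell^{\varsigma(\theta)}$. From $\Lambda_2^{2s-1}=N_1^{\alpha_2}=\Omega_1^s$ we get $\Lambda_2<\Omega_1$, while
\[
G_2(\Omega_1)=\kappa_1^{1-\theta}\kappa_*N_1^{-\alpha_2}<G_2(\Lambda_2).
\]
Now use $\vartheta=0$ for $\ell\le\Lambda$, and a fixed $\vartheta<\theta$ with $\varsigma(\vartheta)<0$ for $\ell>\Lambda$. Both sums over dyadic $\ell$ are geometric, and their total is at most $CN^{-\alpha_2}$. This proves the proposition for pairs that are not exceptional.

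If $(s,d)$ is exceptional, treat the linear term as before and all orders $k\ge2$ as in the second step. Then \eqref{eq:high} holds with $\alpha'=\alpha$ and any $\tau\in(0,1)$. Since $D\le K^{\alpha/s}=o(\log N)$, it is $N^{-(1-\tau)\alpha+o(1)}$.
\end{proof}

\subsection{The pilot estimator}

Cover $\M$ by finitely many charts in which $\nu$ is Lebesgue measure, and fix a smooth partition of unity subordinate to them. Let $h=(\log n/n)^{1/(2s+d)}$. In each chart, form the kernel density estimator with kernel $W_{1/h}$ from the first $\lfloor n/2\rfloor$ observations. Let $g$ be the combination of these estimators by the partition of unity.

\begin{lemma}\label{lem:pilot}
If $\|f\|_{C^s}\le L$, then with probability at least $1-C/n$,
\begin{gather*}
|g-f|\le Ch^s,\qquad|\nabla(g-f)|\le Ch^{s-1},\\
\|g\|_{C^s}\le C,\qquad|\nabla^jg|\le C\max(1,h^{s-j})\quad(j\le q+1).
\end{gather*}
\end{lemma}

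\begin{proof}
By the moment conditions on $W$, these bounds hold for $Eg$ in place of $g$. A derivative of $g$ of order $j$ is an average of independent variables bounded by $Ch^{-d-j}$, with variance at most $Ch^{-d-2j}$. It is also Lipschitz with constant $Ch^{-d-j-1}$. Apply Bernstein's inequality on a net whose mesh is a suitable negative power of $n$. With probability at least $1-C/n$, uniformly on $\M$,
\[
|\nabla^j(g-Eg)|\le C\Bigl(\frac{\log n}{nh^{d+2j}}\Bigr)^{1/2}=Ch^{s-j}\qquad(0\le j\le q+1).
\]
Interpolating between $j=q-1$ and $j=q$ bounds $\|g-Eg\|_{C^s}$.
\end{proof}

Our final estimators of volumes are truncated to $[0,1]$, and are set to zero if $g$ violates the last two bounds of the lemma. So the event on which the lemma fails contributes $O(1/n)$ to the risk. From now on we condition on the first half of the sample and assume that the bounds hold.

\subsection{Estimation on the manifold}

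\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, we need to estimate $V_f$ in $L^1(J)$. It is enough to estimate $t\mapsto\int\chi_0\mathbf 1\{f\ge t\}\,dx$, where $\chi_0$ is one member of the partition of unity and $x$ is its chart.

Let $a=\min(s,2)$. We first note that
\begin{equation}\label{eq:room}
\upsilon:=d(a-1)+a-(2a+d)\alpha>0 .
\end{equation}
If $s\ge2$, this follows from $\alpha<1/2$. If $s<2\le d$, then $\alpha\le\alpha_*$ gives $\upsilon\ge(d-s)(s-1)$. If $s<2$ and $d=1$, then $\alpha\le\alpha_1$ gives $\upsilon\ge s-1$.

By \eqref{eq:room}, we may fix a small $\epsilon_0>0$ such that $\rho_0=n^{-(1-\epsilon_0)/(2a+d)}$ satisfies
\begin{equation}\label{eq:rho0}
\rho_0^{d(a-1)+a}=o(\psi_n).
\end{equation}
Let $u_0=\rho_0^{a-1}$. Since $a\le s$, we have $h^s=o(\rho_0^a)$ and $h^{s-1}=o(u_0)$.

\emph{The cover.} Put $\rho_z=c_3(|\nabla g(z)|+u_0)^{1/(a-1)}$. The gradient of $g$ is H\"older with exponent $a-1$ and bounded constant. So for a small constant $c_3$, and $z$ near the support of $\chi_0$, we have $\rho_z\le1$, the ball of radius $2\rho_z$ about $z$ lies in the chart, and on that ball
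\begin{equation}\label{eq:slow}
|\nabla g-\nabla g(z)|\le\tfrac18(|\nabla g(z)|+u_0).
\end{equation}
In particular the radius varies by a bounded factor on each such ball. The Whitney construction for slowly varying radii \cite[Section 1.4]{Hor} gives finitely many centres $z$ whose balls of radius $\rho_z$ have bounded overlap. It also gives smooth functions $\chi_z\ge0$, supported in these balls, with $\sum_z\chi_z=\chi_0$ and $|\nabla^j\chi_z|\le C\rho_z^{-j}$ for $j\le q$. On the ball about $z$ we have $|\nabla f|\le C\rho_z^{a-1}$. Hence by \eqref{eq:margin},
\begin{equation}\label{eq:count}
\sum_{\rho_z\le\rho}\rho_z^d\le C\rho^{d(a-1)}\quad\text{for all }\rho>0.
\end{equation}
We estimate each $V_z(t)=\int\chi_z\mathbf 1\{f\ge t\}\,dx$ separately.

\emph{Balls with $|\nabla g(z)|<u_0$.} Here we replace $f$ by $g$. The $L^1$ error is at most $\int\chi_z|f-g|\,dx$. These balls have $\rho_z\le C\rho_0$. By \eqref{eq:count} and \eqref{eq:rho0}, their total error is at most $C\rho_0^{d(a-1)}h^s=o(\psi_n)$.

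\emph{Balls with $|\nabla g(z)|\ge u_0$.} Write $\rho=\rho_z$, and rotate the coordinates so that $\nabla g(z)$ points along the first axis. For $x\in U$ put
\[
\tilde f(x)=\frac{f(z+\rho x)-g(z)}{\rho^a},\quad
\tilde g(x)=\frac{g(z+\rho x)-g(z)}{\rho^a},\quad
\tilde\chi(x)=\chi_z(z+\rho x).
\]
Let $N=n\rho^{2a+d}$ and $K=2\lceil\log n\rceil$. Then $cn^{\epsilon_0}\le N\le n$, so $\log N\le K\le C\log N$, and
\[
\lambda_0\asymp h^{-1}\rho^{(2a+d)/(2s+d)}.
\]

We check the local hypotheses. Condition (L1) holds by construction. The functions $\tilde f$ and $\tilde g$ and their gradients are bounded. Their higher derivatives and their H\"older seminorms of top order are multiplied by nonnegative powers of $\rho$. Together with \eqref{eq:slow} and $h^{s-1}=o(u_0)$, this gives (L2). Since $a\le s$ and $\rho\le1$, we have $h^s\rho^{-a}\le C\lambda_0^{-s}$ and $\rho/h\le C\lambda_0$. Therefore $|\tilde f-\tilde g|\le CA$, and for $2\le j\le q+1$,
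\[
|\nabla^j\tilde g|\le C(\rho/h)^{j-a}\le C\lambda_0^{j-1}.
\]
This is (L3). Finally, divide the unused observations into $K$ groups of size $m=\lfloor n/(2K)\rfloor$. For $v$ vanishing outside $U$, define
\[
\int v\,dY_i=\rho^{-a-d}\Bigl(\frac1m\sum_{X\text{ in group }i}v\Bigl(\frac{X-z}{\rho}\Bigr)-\int v\Bigl(\frac{x-z}{\rho}\Bigr)g(x)\,dx\Bigr).
\]
The mean is $\int v(\tilde f-\tilde g)\,dx$, and the variance is at most $L\rho^{-2a-d}\|v\|_2^2/m$. This is (L4).

Let $\tilde V$ be the volume function of the rescaled problem. Then $V_z(t)=\rho^d\tilde V((t-g(z))/\rho^a)$, and $\tilde V$ is known outside a bounded interval. Proposition~\ref{prop:local} gives an estimator of $V_z$ with expected $L^1$ error at most
\[
C\rho^{d+a}\psi_N\le C\rho^{d+a-(2a+d)\alpha}\psi_n ,
\]
where we used $\log N\asymp\log n$. Group the balls by the dyadic size of their radius. By \eqref{eq:count} and \eqref{eq:room}, the total expected error is at most
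\[
C\psi_n\sum_{j\ge0}2^{-j\upsilon}\le C\psi_n .
\]
For an exceptional pair the same sum has an additional factor $C_\epsilon n^\epsilon$, for every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:level}]
Use the same pilot, and a fixed partition of unity subordinate to balls of one small radius $\rho$. Choose $\rho$ so that on each doubled ball $g$ varies by less than $1/(4L)$, and $\nabla g$ varies by less than a small multiple of $1/L$.

If $|g(z)-t_0|>1/(2L)$ at the centre $z$, then $\mathbf 1\{f\ge t_0\}=\mathbf 1\{g\ge t_0\}$ on the ball, so its contribution is known. Otherwise $|f(z)-t_0|\le1/L$, so $|\nabla f(z)|$ and $|\nabla g(z)|$ are bounded below. The rescaling in the previous proof then gives (L1)--(L4) with $N\asymp n$. Apply Proposition~\ref{prop:local} at the rescaled level $t_0$, and add up the boundedly many contributions.
\end{proof}

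\end{document}
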